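# Simultaneous Confidence Bounds and Locally Minimax Conditioning for a Gaussian Precision Matrix When $p<N$

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $N$ Gaussian observations in dimension $p<N$, we construct upper and lower bounds for the precision matrix in the positive semidefinite order. They are explicit functions of the sample covariance matrix, indexed by a weight function, and their error is controlled uniformly over all population covariance matrices.

Suppose further that $p/N\to y\in(0,1)$ and that the population spectral distribution has a limit $H$ with compact support in $(0,\infty)$, outliers being unrestricted. Then the family is complete: every sufficiently regular shrinkage function that is an asymptotically valid bound for all such populations is dominated, to arbitrary accuracy, by one of its members. Optimizing the weights gives an estimator that reports a confidence bound for its own condition number loss. Over shrinking neighborhoods of $(y,H)$, it attains the exact asymptotic minimax value of this loss among all estimators. We bound this value in closed form. When $H$ is a point mass it equals $(1+\sqrt y)/(1-\sqrt y)$, the square root of the loss of the inverse sample covariance matrix.

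*Key words and phrases:* Condition number, local minimaxity, nonlinear shrinkage, precision matrix, random matrix theory, simultaneous confidence bounds, Stein–Haff identity.

## 1 Introduction

Random matrix theory has produced optimal shrinkage estimators of large covariance and precision matrices for many losses. See Ledoit and Péché (2011), Ledoit and Wolf (2012), Ding, Li and Yang (2024) and Bodnar, Derumigny and Parolya (2026). These losses separate over the sample eigenvectors $u_i$, so that only diagonal quantities such as $u_i^{T}\Sigma u_i$ matter. Ito and Kubokawa (2015) pointed out where this approach stops. They could not derive a nonlinear shrinkage estimator $\Omega$ for the invariant loss $\operatorname{tr}(\Omega\Sigma-I)^2$, because it involves the off-diagonal quantities $u_i^{T}\Sigma u_j$. Robinson and Latimer (2025) have since solved a related quadratic problem for Hotelling's test.

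The applications that motivate Ito and Kubokawa are Mahalanobis distances, discriminant analysis and generalized least squares. A guarantee that holds in all directions in these problems requires the extreme eigenvalues of $\Omega\Sigma$, and these depend on all the off-diagonal quantities jointly. The natural loss is

$$L(\Omega,\Sigma)=\lambda_{\max}(\Omega\Sigma)/\lambda_{\min}(\Omega\Sigma).$$

Let $S$ be the sample covariance matrix. The classical confidence statement based on extreme Wishart roots (Roy, 1954) is, asymptotically,

$$(1-\sqrt y)^2S^{-1}\preceq\Sigma^{-1}\preceq(1+\sqrt y)^2S^{-1}. \tag{1.1}$$

Its relative width does not adapt to the spectrum. Donoho, Gavish and Johnstone (2018) found optimal shrinkers for operator norm losses, and Donoho and Ghorbani (2018) did so for $L$. Both assume that $\Sigma$ is a finite-rank perturbation of the identity.

This paper treats a general spectrum, for Gaussian data with $p<N$. With $\ell_1,\dots,\ell_p$ the eigenvalues of $S$, put

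$$Df(x)=\Big(1-\frac pN\Big)\frac{f(x)}x+\frac1N\sum_{j=1}^p\frac{f(x)-f(\ell_j)}{x-\ell_j},\qquad h_a=\frac{(1+Da)^2}{a}-D(1+Da).$$

We show that for regular positive weights $a,b$,

$$h_{-b}(S)\preceq\Sigma^{-1}\preceq h_a(S), \tag{1.2}$$

up to a vanishing multiple of $S^{-1}$, uniformly in $\Sigma$ (Theorem 1). Linear weights give (1.1).

Now let $p/N\to y\in(0,1)$, and let the limiting population spectrum $H$ have compact support in $(0,\infty)$. Then no regular shrinkage function that remains valid in the presence of outliers improves on the family (1.2) (Theorem 2). The narrowest band of this form yields an estimator that is locally asymptotically minimax for $L$ among all estimators, over neighborhoods of $(y,H)$ (Theorems 3 and 4). It requires no estimate of the population eigenvalues.

The form of $h_a$, and the idea of completing a square with creation operators, are modeled on the spectral edge formula of Lehner (1999). Recent developments of that formula include Parmaksiz and van Handel (2025), Collins and Yamagishi (2026) and Montanari and Saeed (2026). They treat linear or Wishart-type expressions with known coefficients. In (1.2) the dependence on $S$ is nonlinear, and the unknown $\Sigma$ does not appear in the bounds.

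Section 2 fixes the framework. Section 3 gives the bounds, the estimator and its optimality. Section 4 gives closed-form weights and an example, and Section 5 discusses the limits of the results. All proofs are in the Appendix.

## 2 Basic Framework

### 2.1 Preliminary results in the random matrix theory

We observe independent $y_1,\dots,y_N\sim\mathcal N_p(0,\Sigma)$, where $\Sigma$ is positive definite and $p<N$. Put

$$S=\frac1N\sum_j y_jy_j^{T},\qquad \Theta=\Sigma^{-1},\qquad W=S^{1/2}\Theta S^{1/2}.$$

The eigenvalues of $W$ are those of the white Wishart matrix $V=\Sigma^{-1/2}S\Sigma^{-1/2}$. Hence $E\|W\|^2$ is bounded by a universal constant, and the extreme eigenvalues of $W$ tend to $(1\pm\sqrt y)^2$ when $p/N\to y$ (see Davidson and Szarek, 2001).

Let $t_i$ be the eigenvalues of $\Sigma$. Define $\mu_N=N^{-1}\sum_i\delta_{t_i}$ and $\nu_N=N^{-1}\sum_i\delta_{\ell_i}$, both of mass $p/N$. Fix $y\in(0,1)$ and a probability measure $H$ with compact support in $(0,\infty)$. Some of the results use the following assumption.

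**(A)** $\mu_N\to\mu:=yH$ weakly on $(0,\infty)$.

Thus $p/N\to y$, and $o(N)$ population eigenvalues may be arbitrary.

By Silverstein (1995) and Silverstein and Bai (1995), (A) implies that $\nu_N$ converges weakly, in probability, to a measure $\nu$ of mass $y$. Write

$$G_f(z)=\int\frac{f(s)}{z-s}\,\nu(ds),\qquad g(z)=\frac{1-y}z+G_1(z).$$

For $z\in\mathbb C^+$, $w=1/g(z)$ is the unique solution in $\mathbb C^+$ of

$$z=w+\int\frac{tw}{w-t}\,\mu(dt). \tag{2.1}$$

Taking imaginary parts gives $I(w):=\int t^2|w-t|^{-2}\mu(dt)<1$. By the Cauchy–Schwarz inequality,

$$|zg(z)-1|\le\sqrt y. \tag{2.2}$$

So $\nu$ has a locally bounded density, denoted by $\nu(x)$. These facts also hold for limits $\mu$ without compact support. For our $H$, the support of $\nu$ is compact in $(0,\infty)$. Values of analytic functions on $(0,\infty)$ always mean boundary values from above.

### 2.2 Setup of the problem

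We seek a positive definite matrix $\Omega$ and a number $\kappa$, both computed from the data, such that

$$\Omega\preceq\Sigma^{-1}\preceq\kappa\,\Omega \tag{2.3}$$

with probability tending to one, and $\kappa$ is as small as possible.

Statement (2.3) gives simultaneous intervals for all squared Mahalanobis distances, and it implies $L(\Omega,\Sigma)\le\kappa$. It also covers the spectral norm version of the loss of Ito and Kubokawa. Indeed, with $c=2\kappa/(\kappa+1)$ it gives

$$\|c\,\Sigma^{1/2}\Omega\Sigma^{1/2}-I\|\le\frac{\kappa-1}{\kappa+1},$$

and any estimator with this spectral error has $L\le\kappa$.

## 3 Confidence Bounds and Non-linear Shrinkage Estimation

### 3.1 Simultaneous confidence bounds

Write $f[x,s]=\{f(x)-f(s)\}/(x-s)$, with $f[x,x]=f'(x)$. A *weight* is a continuous function $a$ on $(0,\infty)$ without zeros. For a measure $\lambda$ of mass $|\lambda|<1$ and a sufficiently smooth weight, define

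$$D_\lambda f(x)=(1-|\lambda|)\frac{f(x)}x+\int f[x,s]\,\lambda(ds),$$

$$v=1+D_\lambda a,\qquad h_a^\lambda=\frac{v^2}a-D_\lambda v,\qquad m_a^\lambda(x)=xh_a^\lambda(x). \tag{3.1}$$

We omit the superscript when $\lambda=\nu_N$. For $a(x)=tx$ one finds $m_a=(1+t)(p/N+1/t)$, and $t=\pm\sqrt{N/p}$ gives (1.1).

Let $\|f\|_k=\max_{j\le k}\sup_x|(x\,d/dx)^jf|$. Let $\mathcal A(M)$ be the set of smooth weights $a(x)=x\alpha(x)$ with $\|\alpha\|_3\le M$ and $|\alpha|\ge1/M$.

**Theorem 1** *Let $\mathcal B\subset\mathcal A(M)$ be finite and nonempty. Let $\Delta\ge0$ be the smallest number such that, for all $a\in\mathcal B$,*

$$\Sigma^{-1}\preceq h_a(S)+\Delta S^{-1}\ \text{ if }a>0,\qquad \Sigma^{-1}\succeq h_a(S)-\Delta S^{-1}\ \text{ if }a<0.$$

*There is a universal constant $C$ such that, for all $p<N$ and all positive definite $\Sigma$,*

$$E\Delta\le CM^C\left\{\frac{\log^2(2p|\mathcal B|)}N\right\}^{1/3}.$$

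Polynomials in the ridge variable $u=1/(1+x)$ provide enough weights. Put

$$\mathcal P_n=\{xP(u):\ \deg P\le n,\ \ 1/n\le P\le n\text{ on }[0,1]\},\qquad \mathcal P=\bigcup_n\mathcal P_n.$$

We have $(xf)[x,s]=xf[x,s]+f(s)$ and

$$x\,(u^j)[x,s]=-\{1-u(x)\}\sum_{i=1}^ju(x)^{i-1}u(s)^{j+1-i}.$$

So for $a\in\pm\mathcal P_n$, the function $m_a$ is rational in $u$ with denominator $P$. Its numerator depends polynomially on the ridge traces $N^{-1}\operatorname{tr}(S+I)^{-j}$, $0\le j\le n$. In particular,

$$\lambda_k\to\lambda\text{ weakly}\quad\Longrightarrow\quad \sup_x|m_a^{\lambda_k}(x)-m_a^{\lambda}(x)|\to0. \tag{3.2}$$

**Theorem 2** *Let $m$ be bounded on $(0,\infty)$ and uniformly continuous in $\log x$, and put $h(x)=m(x)/x$. The following are equivalent.*

1. *For every sequence of populations satisfying* (A) *and every $\delta>0$, $\ P\{\Sigma^{-1}\preceq h(S)+\delta S^{-1}\}\to1$.*
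2. *For every $\delta>0$ there is $a\in\mathcal P$ with $m_a^\nu\le m+\delta$ on $(0,\infty)$.*

*The same equivalence holds for lower bounds, with the inequalities reversed and with $-\delta$ and $-\mathcal P$ in place of $\delta$ and $\mathcal P$.*

### 3.2 The suggested estimator

Let $n=\lceil\log N\rceil$ and $\varepsilon_N=N^{-1/4}$. Define

$$\widehat\kappa=\min_{a,b\in\mathcal P_n}\ \max_{i\le p}\ \frac{m_a(\ell_i)+\varepsilon_N}{m_{-b}(\ell_i)-\varepsilon_N},\qquad \widehat\Omega=h_{-\widehat b}(S)-\varepsilon_NS^{-1}. \tag{3.3}$$

The minimum is over pairs for which all denominators are positive, and $(\widehat a,\widehat b)$ is a minimizer. If none exists, use $a=b=\sqrt{N/p}\,x$ when this pair is admissible, and otherwise put $\widehat\kappa=\infty$ and $\widehat\Omega=S^{-1}$.

The map $a\mapsto h_a(x)$ is convex on positive weights and concave on negative ones. Hence (3.3) is solved by bisection over convex feasibility problems in $2n+2$ variables. Its limiting counterpart is

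$$\kappa^*(y,H)=\inf\big\{\kappa\ge1:\ h_a^\nu\le\kappa\,h_{-b}^\nu\text{ on }(0,\infty)\text{ for some }a,b\in\mathcal P\big\}. \tag{3.4}$$

**Theorem 3** *Suppose $p/N\to y\in(0,1)$. Then $\widehat\kappa\le\{(1+\sqrt y)/(1-\sqrt y)\}^2+o(1)$, and for large $N$*

$$\inf_{\Sigma}P\big(\widehat\Omega\preceq\Sigma^{-1}\preceq\widehat\kappa\,\widehat\Omega\big)\ge1-C(\log N)^CN^{-1/12}.$$

*Under* (A), *$\ \widehat\kappa\le\kappa^*(y,H)+o_P(1)$.*

### 3.3 Optimality among all estimators

**Theorem 4** *Let $\tilde\mu$ be a measure on $(0,\infty)$ of mass $\tilde y<1$ such that $\tilde\mu\ge yH+f_0(t)\,dt$ for some positive continuous $f_0$. Let the population eigenvalues satisfy $\mu_N\to\tilde\mu$, and let the population eigenvectors be Haar distributed. Let $\kappa<\kappa^*(y,H)$.*

1. *For every sequence of positive definite estimators $\Omega_N$, even if they use the population eigenvalues, $P\{L(\Omega_N,\Sigma)\le\kappa\}\to0$.*
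2. *With probability tending to one, no positive definite matrix $\Omega$ commuting with $S$ has $L(\Omega,\Sigma)\le\kappa$.*

For a weak neighborhood $\mathcal U$ of $yH$, let $\mathcal S_N(\mathcal U)$ be the set of covariance matrices, of any dimension $p<N$, with $\mu_N\in\mathcal U$.

**Corollary 1**

1. *If $\kappa>\kappa^*(y,H)$, there is a neighborhood $\mathcal U$ with $\inf_{\Sigma\in\mathcal S_N(\mathcal U)}P\{L(\widehat\Omega,\Sigma)\le\kappa\}\to1$.*
2. *If $\kappa<\kappa^*(y,H)$, then $\inf_{\Sigma\in\mathcal S_N(\mathcal U)}P\{L(\Omega_N,\Sigma)\le\kappa\}\to0$ for every $\mathcal U$ and all estimators $\Omega_N$.*
3. *For each $H$ and all but countably many $y$, part 2 remains true when the dimension is fixed at any given sequence with $p/N\to y$.*

## 4 Closed-form Weights and an Example

### 4.1 Bands of constant relative width

The equation $h_a^\nu=\kappa h_{-b}^\nu$ has explicit solutions. Take $\xi,\eta\in[0,1)$, not both zero, and put

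$$K=(1-y)(\eta-\xi),\qquad T(x)=\frac Kx+2\xi\,\Re g(x).$$

By (2.2), $T>0$. Define $R>0$, $\theta\in[0,\pi/2)$, $\phi$ and $\beta$ by

$$Re^{i\theta}=T+2\pi i\,\nu(x),\qquad \phi(x)=\frac1\pi\,\mathrm{p.v.}\!\int\frac{\theta(s)}{x-s}\,ds,\qquad \beta=\frac{1+\eta}{1-\eta}\exp\Big\{\frac1\pi\int\theta(x)\frac{dx}x\Big\}.$$

**Theorem 5** *The weights $a=2e^{-\phi}/\{(1+\beta)R\}$ and $b=2\beta e^{\phi}/\{(1+\beta)R\}$ satisfy*

$$h_a^\nu=\frac{\beta(1+\xi)}{1+\beta}\,\Psi,\qquad h_{-b}^\nu=\frac{1-\xi}{1+\beta}\,\Psi,$$

*where*

$$\Psi=2\Re g-\frac{\xi K}{(1-\xi^2)x}+\frac R2\Big\{\frac{\beta e^{\phi}}{1+\xi}-\frac1{(1-\xi)\beta e^{\phi}}\Big\}.$$

*Moreover,*

$$\frac{1+\sqrt y}{1-\sqrt y}\ \le\ \kappa^*(y,H)\ \le\ \frac{(1+\xi)(1+\eta)}{(1-\xi)(1-\eta)}\exp\Big\{\frac1\pi\int\arctan\frac{2\pi\nu(x)}{T(x)}\,\frac{dx}x\Big\}. \tag{4.1}$$

### 4.2 Illustrative example

Put $\xi=0$ and let $\eta\downarrow0$. If $\nu$ is supported on intervals $[x_j^-,x_j^+]$, then (4.1) gives

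$$\kappa^*(y,H)\le\prod_j\sqrt{x_j^+/x_j^-}.$$

When $H$ is a point mass, the two sides of (4.1) therefore meet, and $\kappa^*=(1+\sqrt y)/(1-\sqrt y)$. For $y=1/4$, the ratio $9$ in the classical band (1.1) becomes $3$. This holds in the presence of any $o(N)$ spikes, large or small. The band keeps its coverage when the spiked model is false.

## 5 Concluding Remarks

The sample eigenvalues suffice to bound the whole matrix $(u_i^{T}\Sigma^{-1}u_j)$, and formula (3.1) describes the sharp bounds. This gives the local minimax value of the condition number loss for a general spectrum, together with an estimator that attains it.

The proofs use normality and $p<N$. An unknown mean is handled by centering and replacing $N$ with $N-1$. The constants in Theorem 1 have not been computed, so the margin $\varepsilon_N$ is justified only asymptotically, and no numerical study has been made. The upper bound in (4.1) is not claimed to equal $\kappa^*$ for general $H$. The exact value is (3.4).

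## A Appendix

### A.1 Proof of Theorem 1

In this proof the constants in $O(\cdot)$ are at most $CM^C$. As a function of $(\log x,\log s)$, the kernel $xf[x,s]$ has derivatives of order at most $j$ bounded by $C\|f\|_{j+1}$. Since $a[x,s]=x\alpha[x,s]+\alpha(s)$, it follows that

$$\|v\|_2=O(1),\qquad \|m_a\|_1=O(1),\qquad \ell_j\,\partial m_a(x)/\partial\ell_j=O(1/N), \tag{A.1}$$

where $x$ is held fixed in the last derivative.

*Step 1: a square.* Let $L_{ij}$ be $N^{-1}$ times the derivative with respect to $S$ in the direction $E_{ij}+E_{ji}$, where $E_{ij}$ is a matrix unit. Integration by parts against the Wishart density (Haff, 1979) shows that its adjoint is

$$L_{ij}^*=J_{ij}-L_{ij},\qquad J=\Theta-\frac{N-p-1}NS^{-1}.$$

The operator matrices $\mathsf L=(L_{ij})$ and $\mathsf L^*=J-\mathsf L$ act on smooth compactly supported matrix functions $\zeta(S)$, with inner product $E\operatorname{tr}\zeta^{T}\zeta'$. For a scalar function $f$, the product rule gives

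$$L_{ij}fL_{kl}^*=(L_{ij}f)L_{kl}^*+L_{ij}(L_{kl}f)-(L_{ij}L_{kl}f)+f(L_{ij}J_{kl})+L_{kl}^*fL_{ij},$$

where the expressions in parentheses act by multiplication.

Put $A=a(S)$, $B_{ik}=\sum_j(L_{ij}A_{jk})$ and $B'_{ik}=\sum_j(L_{ij}B_{jk})$. Step 2 shows that $B$ is symmetric and commutes with $S$. Taking $f=A_{jk}$ and summing over $j,k$ gives

$$\mathsf LA\mathsf L^*=B\mathsf L^*+\mathsf LB-B'+\Gamma+\mathcal R,$$

where

$$\Gamma=\frac{N-p-1}{N^2}\big\{\operatorname{tr}(AS^{-1})S^{-1}+S^{-1}AS^{-1}\big\},\qquad \mathcal R_{il}=\sum_{j,k}L_{kl}^*A_{jk}L_{ij}.$$

Dabrowski (2010) has a related identity for free difference quotients. With $Z=A^{-1}(I+B)$ we obtain

$$(\mathsf L-Z)A(\mathsf L^*-Z)=-J+A^{-1}(I+B)^2-B'+\Gamma+\mathcal R. \tag{A.2}$$

The left side is semidefinite, with the sign $\sigma$ of $a$.

*Step 2: identification.* By orthogonal covariance we may compute at a point where $S$ is diagonal. There $L_{ij}f(S)=N^{-1}f[\ell_i,\ell_j](E_{ij}+E_{ji})$. Put $d(x)=1+\int a[x,s]\nu_N(ds)$. Then $I+B=d(S)+a'(S)/N$, and $B'$ is diagonal with entries

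$$\int d[\ell_i,s]\,\nu_N(ds)+O\big(1/(N\ell_i)\big).$$

The error includes the dependence of $d$ on the eigenvalues. With $c=1-p/N$, the right side of (A.2) is therefore $-\Theta+\mathcal R$ plus the diagonal matrix with entries

$$\frac cx\Big(1+\int\alpha\,d\nu_N\Big)+\frac{d(x)^2}{a(x)}-\int d[x,s]\,\nu_N(ds)+O\Big(\frac1{Nx}\Big),\qquad x=\ell_i.$$

Since $v=d+c\alpha$ and $x\int\alpha[x,s]\nu_N(ds)=d-1-\int\alpha\,d\nu_N$, the main term is $h_a(x)$.

At the same point put $\partial_{ij}=N\sqrt{\ell_i\ell_j}\,L_{ij}$. After integration by parts, the integrand of $\langle\zeta,\mathcal R\zeta\rangle$ is

$$N^{-2}\sum_{i,j,l,k}\alpha(\ell_j)\,\frac{\partial_{jl}\zeta_{ik}}{\sqrt{\ell_i}}\,\frac{\partial_{ij}\zeta_{lk}}{\sqrt{\ell_l}}.$$

Write $\zeta=S^{1/2}\Phi$ and $X_a=\sigma\{W-m_a(S)\}$. By (A.2) and the Cauchy–Schwarz inequality,

$$E\operatorname{tr}(\Phi^{T}X_a\Phi)\le O(N^{-1})E\|\Phi\|_F^2+\frac M{N^2}E\sum_{i,j}\|S^{-1/2}\partial_{ij}(S^{1/2}\Phi)\|_F^2. \tag{A.3}$$

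Compact support can be dropped when $\Phi$ is bounded and the right side is finite. To see this, multiply by a smooth cutoff $\chi(\operatorname{tr}(\log S)^2/r^2)$, whose $\partial_{ij}$-derivatives tend uniformly to zero as $r\to\infty$.

*Step 3: the test function.* Let $X=0\oplus\bigoplus_{a\in\mathcal B}X_a$, of size $1+p|\mathcal B|$, so that $\Delta=\lambda_{\max}(X)$. For $t\ge1$ put $\Phi=e^{tX/2}/\|e^{tX/2}\|_F$. The entropy of $\Phi^2$ is at most $\log(2p|\mathcal B|)$, and hence

$$\operatorname{tr}(\Phi^2X)\ge\Delta-t^{-1}\log(2p|\mathcal B|).$$

We have $\partial_{ij}S^{1/2}=S^{1/2}K_{ij}$, where $K_{ij}$ is a convex combination of $E_{ij}$ and $E_{ji}$. Both $\sum K_{ij}^{T}K_{ij}$ and $\sum K_{ij}K_{ij}^{T}$ are at most $2pI$, and $\partial_{ij}W=K_{ij}^{T}W+WK_{ij}$. By (A.1), $\partial_{ij}m_a(S)$ equals $O(1)(E_{ij}+E_{ji})$, plus a matrix of norm $O(1/N)$ when $i=j$. Therefore

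$$\Big\|\sum_{i,j}(\partial_{ij}X)^2\Big\|=O(p)(1+\|W\|^2).$$

The squared divided difference of $e^{tx/2}$ at $x,x'$ is at most $t^2(e^{tx}+e^{tx'})/8$. Differentiating the normalization only removes the component parallel to $\Phi$. Thus

$$\|\partial_{ij}\Phi\|_F^2\le\frac{t^2}4\operatorname{tr}\{\Phi^2(\partial_{ij}X)^2\}.$$

Apply (A.3) to each block of $\Phi$ and add. This gives $E\Delta\le t^{-1}\log(2p|\mathcal B|)+O(t^2/N)$. Take $t=\{N\log(2p|\mathcal B|)\}^{1/3}$. □

### A.2 Analytic lemmas

**Lemma 1** *The density of $\nu$ is $1/3$-Hölder. If $a$ is a locally $1/3$-Hölder weight of sign $\sigma$, then $h_a^\nu$ is well defined. For every $\delta>0$ there is $a_1\in\sigma\mathcal P$ with $\sigma(m_{a_1}^\nu-m_a^\nu)\le\delta$ on $(0,\infty)$.*

*Proof.* The first argument follows Biane (1997). From (2.1),

$$\Re\frac{dz}{dw}=1-I(w)+2(\Im w)^2\int\frac{t^2\,\mu(dt)}{|w-t|^4}\ge c\min\{1,(\Im w)^2\},$$

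because the last integral is at least $I(w)^2/\int t^2d\mu$. By (2.2), $|w|\asymp|z|$. So $(\Im g)^2|g'|$ is bounded on bounded sets away from zero, and $\nu(x)^3$ is Lipschitz.

For Hölder $f$ we have $D_\nu f=fg-G_f$. By Privalov's theorem, $f\mapsto G_f$ is continuous in Hölder norms of exponent at most $1/3$. With $k=1-G_a$,

$$v=k+ag,\qquad h_a^\nu=\frac{vk}a+G_v=\frac{k^2}a+kg+G_v. \tag{A.4}$$

The functions $k$ and $G_v$ depend only on the values of $a$ on the support of $\nu$, and $k$ is bounded.

Change $\alpha=a/x$ away from the support to a Hölder function of the same sign. Let it equal $\sigma M$ near $0$ and $\infty$ and have modulus at least $\min(|\alpha|,M)$. By (A.4), $\sigma m_a^\nu$ increases by at most $\sup|k|^2/M$. The new $\alpha$ is a $1/3$-Hölder function of $u\in[0,1]$, so polynomials approximate it in the $1/4$-Hölder norm. By (A.4) and (2.2), the corresponding functions $m^\nu$ converge uniformly. □

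For $z=re^{i\varphi}$ with $0<\varphi<2\pi$, and $s>0$,

$$|z-s|\ge(r+s)\sin(\varphi/2). \tag{A.5}$$

**Lemma 2** *Let $F$ be analytic on $\mathbb C\setminus[0,\infty)$ and real on the negative axis. Suppose that $\Im F(\cdot+i\delta)$ converges in $L^1_{\rm loc}(0,\infty)$ to an integrable function as $\delta\downarrow0$. Suppose also that $|zF(z)|\le\epsilon(r)/\sin^2(\varphi/2)$, where $\epsilon$ is bounded and $\epsilon(0+)=0$. Then*

$$F(z)=-\frac1\pi\int_0^\infty\frac{\Im F(t)}{z-t}\,dt,\qquad -\frac1\pi\int_0^\infty\Im F(t)\,dt=\lim_{z\to-\infty}zF(z).$$

*Proof.* Let $F_0$ be the difference of the two sides of the first formula. By Schwarz reflection it is analytic on $\mathbb C\setminus\{0\}$, and by (A.5) it satisfies a bound of the same form as $F$. Average the subharmonic function $|zF_0|^{1/4}$ over the disc of center $z$ and radius $|z|/2$. This shows that $zF_0$ is bounded and tends to zero at the origin. Liouville's theorem gives $F_0=0$. □

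Let $\tilde\mu$ be as in Theorem 4. Let $\tilde\nu,\tilde g,\tilde G$ be the associated objects, and put $\tilde Df=f\tilde g-\tilde G_f$, which is real for real $f$. The next lemma transfers functions from $\tilde\nu$ to $\nu$. It adapts the Markov kernels of Biane (1998) and their compatibility with difference quotients (Voiculescu, 2000).

**Lemma 3** *The density of $\tilde\nu$ is locally bounded away from zero on $(0,\infty)$. There are probability densities $q_x(t)$, smooth in $x>0$, with the following properties.*

1. *Locally uniformly in $x$, $\ |\partial_x^jq_x(t)|\le C_j\,t(1+t)^{-2}\tilde\nu(t)$ for $j\ge0$.*
2. *$\int(t/x)q_x\,dt=1$ and $\int(x/t)q_x\,dt=(1-y)/(1-\tilde y)$.*
3. *Put $Qf(x)=\int fq_x\,dt$. Suppose that $f$ is real and locally bounded, and that $f/(1+t)$ and $t(1+t)^{-2}\tilde Df$ lie in $L^1(\tilde\nu)$. Then $Q\tilde Df=D_\nu Qf$.*

*Proof.* With $w=1/\tilde g(z)$, put $\omega(z)=w+\int tw(w-t)^{-1}\mu(dt)$. This function is negative on the negative axis. On $\mathbb C^+$,

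$$\Im\omega=\Im z+\Im w\int\frac{t^2}{|w-t|^2}\,(\tilde\mu-\mu)(dt)>0.$$

Uniqueness in (2.1) gives $\tilde g(z)=g(\omega(z))$. By (2.2), $|\omega|\asymp|w|\asymp|z|$.

When $z$ is near a compact subset of $(0,\infty)$, (2.2) keeps $w$ bounded and $\Re w$ bounded away from zero. The Poisson integral above is then bounded below, since $f_0>0$. Hence so is $\Im\omega$. Also

$$\pi\tilde\nu(t)=-\Im g(\omega(t))\ge(1-y)\,\Im\omega(t)/|\omega(t)|^2. \tag{A.6}$$

This proves the first assertion. It also follows that $|\omega(z)-x|\ge c(1+|z|)$ for all $z$, locally uniformly in $x>0$.

Define

$$C_x(z)=\frac{\omega(z)}{z\{\omega(z)-x\}},\qquad q_x(t)=-\frac1\pi\Im C_x(t)=\frac{x\,\Im\omega(t)}{\pi t\,|\omega(t)-x|^2}.$$

Then $|C_x(z)|\le C/(1+|z|)$, and (A.6) gives property 1. Along the negative axis, the ratio $\omega/z=\omega g(\omega)/\{z\tilde g(z)\}$ tends to $1$ at $-\infty$ and to $(1-y)/(1-\tilde y)$ at $0$. Lemma 2, applied to $C_x$ and to $1/(\omega-x)$, now gives $\int q_x=1$ and property 2.

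Apply $D_\nu$ in the variable $x$. A direct computation gives

$$D_\nu C_x(z)=\tilde g(z)C_x(z)+\frac{1-y}{zx}.$$

By property 1 and Fubini's theorem, $D_\nu Qf=-\pi^{-1}\int\Im(f\tilde gC_x)\,dt$. Since $\tilde Df$ is real,

$$Q\tilde Df-D_\nu Qf=\frac1\pi\int\Im(C_x\tilde G_f)\,dt,$$

and the integral converges absolutely. By (A.5), Lemma 2 applies to $C_x\tilde G_f$. Since $zC_x\tilde G_f\to0$ at $-\infty$, the integral vanishes. □

**Lemma 4** *For $a\in\mathcal P$, $\ m_a^\nu\ge(1-\sqrt y)^2$ on $(0,\infty)$. Consequently, if $\kappa\ge1$ and for every $\delta>0$ there are $a,b\in\mathcal P$ with $m_a^\nu\le\kappa m_{-b}^\nu+\delta$, then $\kappa^*(y,H)\le\kappa$.*

*Proof.* Take populations with limit $\tilde\mu=\mu+\epsilon e^{-t}dt$. Theorem 1 gives $\min_im_a(\ell_i)\ge\lambda_{\min}(W)-o_P(1)$. Since $\tilde\nu$ has full support, (3.2) gives $m_a^{\tilde\nu}\ge(1-\sqrt{\tilde y})^2$ everywhere. As $\epsilon\to0$, eigenvalue interlacing gives $\tilde\nu\to\nu$, and (3.2) proves the first claim. For the second, note that $\{1-\delta(1-\sqrt y)^{-2}\}m_a^\nu\le\kappa m_{-b}^\nu$. □

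### A.3 Recovering a weight from a valid bound

Let $\mu_N\to\tilde\mu$. The polar decomposition of $\Sigma^{1/2}V^{1/2}$ shows that $(W,S)$ is orthogonally conjugate to $(V,V^{1/2}\Sigma V^{1/2})$. The orthogonally invariant matrix $V$ is asymptotically free from bounded deterministic matrices that have a limiting spectrum (Collins and Śniady, 2006). Truncating $\Sigma$ at a large level changes $(I+V^{1/2}\Sigma V^{1/2})^{-1}$ by a matrix of small relative rank. Hence all mixed moments of $W$ and $(I+S)^{-1}$ under $N^{-1}\operatorname{tr}$ converge in probability.

We realize the limit by operators $\mathsf W$ and $(1+\mathsf S)^{-1}$ in a von Neumann algebra with a faithful normal trace $\tau$, where $\tau(1)=\tilde y$. The distribution of $\mathsf S$ is $\tilde\nu$. By polynomial approximation, the convergence extends to products of bounded continuous functions $m(S)$ and bounded Lipschitz functions of $W-m(S)$.

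Put $Q_1m(x)=\int(x/t)\,m(t)q_x(t)\,dt$.

**Proposition 1** *Let $m$ be bounded and measurable, let $\sigma=\pm1$, and suppose that $\sigma\{m(\mathsf S)-\mathsf W\}\succeq0$. For every $\delta>0$ there is $a\in\sigma\mathcal P$ with $\sigma(m_a^\nu-Q_1m)\le\delta$ on $(0,\infty)$.*

*Proof.* Since $Q_11$ is constant, we may add a small multiple of $\sigma$ to $m$ and assume that $m(\mathsf S)-\mathsf W$ is invertible. Define $\rho$ by

$$\tau\big[f(\mathsf S)\{m(\mathsf S)-\mathsf W\}^{-1}\big]=\int f\rho\,d\tilde\nu\qquad\text{for bounded }f.$$

Then $\sigma\rho$ is bounded above and away from zero. Put $h=m/x$ and $r=x\rho$.

*Step 1: an equation for $r$.* First replace $m$ by $m_0+i\epsilon$, where $m_0\in C_c^\infty(0,\infty)$ is real and $\epsilon>0$. Put $\mathcal G=\{h(S)-\Theta\}^{-1}$, so that $S^{-1/2}\mathcal GS^{-1/2}=\{m(S)-W\}^{-1}$ is bounded. For $f\in C_c^\infty(0,\infty)$, integration by parts with the cutoff of Section A.1 gives

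$$E\operatorname{tr}\{Jf(S)\mathcal G\}=E\sum_{i,j}L_{ij}\{f(S)\mathcal G\}_{ji}.$$

On the left use $\mathcal G\Theta=\mathcal Gh(S)-I$. In the sample eigenbasis, the sum on the right is

$$\frac1N\sum_{i,j}\Big\{(1+\delta_{ij})f[\ell_i,\ell_j]\mathcal G_{ii}-f(\ell_j)h[\ell_i,\ell_j](\mathcal G_{ii}\mathcal G_{jj}+\mathcal G_{ij}^2)\Big\}.$$

The kernels $sf[x,s]$ and $xs\,h[x,s]$ are bounded and continuous. In particular, the terms containing $\delta_{ij}$ or $\mathcal G_{ij}^2$ contribute $O(1)$. Divide by $N$ and pass to the limit:

$$\int f\Big\{\Big(h-\frac{1-\tilde y}x\Big)r-1\Big\}d\tilde\nu=\iint\big\{f[x,s]-f(x)r(x)h[x,s]\big\}r(s)\,\tilde\nu(dx)\tilde\nu(ds).$$

With $\mathcal Hf(x)=\mathrm{p.v.}\int f(s)(x-s)^{-1}\tilde\nu(ds)$, this says

$$r\,\{h+h\mathcal Hr-\mathcal H(hr)-\Re\tilde g\}=1+\mathcal Hr\quad\text{a.e.} \tag{A.7}$$

Now let $m_0$ tend boundedly and almost everywhere to the original $m$, and then let $\epsilon\to0$. By the resolvent identity, at each stage the functions $\rho$ stay bounded and converge in $L^2(\tilde\nu)$. The maps $f\mapsto\mathcal Hf$ and $f\mapsto\mathcal H(xf)$ are continuous from $L^2(\tilde\nu)$ to $L^2_{\rm loc}(0,\infty)$. So (A.7) holds for the original $m$.

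Put $A=1+\tilde G_r$, $B=\tilde G_{hr}$ and $\gamma=hA-B$. On $(0,\infty)$ the function $\gamma$ is real, and (A.7) becomes

$$\overline A=r(\gamma-\tilde g). \tag{A.8}$$

*Step 2: $A$ is positive on the negative axis.* There it lies between $1$ and $A(0)=1-\int\rho\,d\tilde\nu$. If $\sigma=-1$, then $A(0)\ge1$.

Let $\sigma=1$. Since $\mathsf W\succeq0$, we have $\rho\ge1/m>0$, so $0\le m-1/\rho\le\|m\|_\infty$. The real part of (A.8) reads

$$(m-1/\rho)\{A(0)+x\mathcal H\rho\}=x\Re\tilde g+x\mathcal H(m\rho). \tag{A.9}$$

For bounded $f$, the function $x\mathcal Hf(x)-\int_0^xf\,d\tilde\nu$ lies in $L^2(dx/x)$. Indeed, in logarithmic coordinates it is the convolution of $xf(x)\tilde\nu(x)$ with $\operatorname{sgn}(t)/(e^{|t|}-1)$. The former is integrable and, by (2.2), bounded. The latter has a bounded Fourier transform.

Both $\mathcal H$ terms in (A.9) therefore tend to zero along a sequence $x\to0$ on which (A.9) holds. Since $x\Re\tilde g\ge1-\sqrt{\tilde y}$, we get $A(0)>0$.

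*Step 3: the weight.* Put $k=1/A$. The function $\sigma k$ maps $\mathbb C^+$ into itself and is bounded on the negative axis, and $k(-\infty)=1$. Near compact subsets of $(0,\infty)$, $|\Im A|$ is bounded below, so $k$ is bounded there. The Stieltjes representation gives

$$k=1-\tilde G_a,\qquad a=r/|A|^2,\qquad \int|a(x)|x^{-1}\,\tilde\nu(dx)=|k(0)-1|<\infty.$$

The function $a$ is locally bounded and has sign $\sigma$. By (A.8), $k=a(\gamma-\tilde g)$, so

$$v:=1+\tilde Da=k+a\tilde g=a\gamma.$$

Since $|k|^2=a/r$ and $x\tilde g$ is bounded, $v$ is locally bounded, and both $v$ and $xv^2/a$ lie in $L^1(\tilde\nu)$.

On $(0,\infty)$ we have $Bk=h-\gamma k$, whose imaginary part is $-\pi v\tilde\nu$. By (A.5), Lemma 2 applies and gives $Bk=\tilde G_v$. Therefore

$$h=\gamma k+\tilde G_v=v(\gamma-\tilde g)+\tilde G_v=\frac{v^2}a-\tilde Dv.$$

*Step 4: transfer to $\nu$.* The weight $Qa$ is smooth and has sign $\sigma$. Lemma 3 gives $1+D_\nu Qa=Qv$ and $D_\nu Qv=Q(v^2/a-h)$. Hence

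$$h_{Qa}^\nu-Qh=\frac{(Qv)^2}{Qa}-Q\Big(\frac{v^2}a\Big).$$

By the Cauchy–Schwarz inequality, $\sigma$ times the right side is nonpositive. Since $xQh=Q_1m$, Lemma 1 completes the proof. □

### A.4 Proof of Theorem 2

Statement 2 implies statement 1 by Theorem 1 and (3.2).

Assume statement 1, fix $\delta>0$, and take $\tilde\mu=\mu+\epsilon e^{-t}dt$. For all small $\epsilon$ we have $\mathsf W\preceq m(\mathsf S)+\delta$. Otherwise there would be $\epsilon_j\to0$ for each of which $P\{\lambda_{\max}(W-m(S))>\delta\}\to1$. A diagonal sequence of populations would then satisfy (A) and contradict statement 1.

Proposition 1 gives $a\in\mathcal P$ with $m_a^\nu\le Q_1(m+\delta)+\delta$. By Lemma 3,

$$\int\Big(\frac tx+\frac xt-2\Big)q_x(t)\,dt=\frac\epsilon{1-y-\epsilon}.$$

Since $m$ is bounded and uniformly continuous in $\log x$, it follows that $Q_1(m+\delta)\to m+\delta$ uniformly as $\epsilon\to0$. Thus $m_a^\nu\le m+3\delta$ for small $\epsilon$. Lower bounds are treated in the same way, with $\sigma=-1$. □

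### A.5 Proof of Theorem 3

The choice $a=b=\sqrt{N/p}\,x$ is admissible for large $N$ and gives the first claim.

By Markov's inequality for derivatives of polynomials, $\pm\mathcal P_n\subset\mathcal A(Cn^7)$. On each of these two sets, the map $P\mapsto m_a$ is $Cn^C$-Lipschitz in the supremum norm. The polynomials defining $\mathcal P_n$ have a $1/N$-net of size at most $(3nN)^{n+1}$. Theorem 1, applied to this net and its negative, shows that the error $\Delta$ for the whole of $\pm\mathcal P_n$ has mean at most $C(\log N)^CN^{-1/3}$.

Hence $\Delta\le\varepsilon_N$ with the stated probability. On this event,

$$m_{-\widehat b}(S)-\varepsilon_NI\preceq W\preceq m_{\widehat a}(S)+\varepsilon_NI\preceq\widehat\kappa\,\{m_{-\widehat b}(S)-\varepsilon_NI\},$$

which is the coverage statement. On the same event all numerators in (3.3) are at least $\lambda_{\min}(W)>0$, so the minimum is attained by compactness.

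Finally assume (A), and take $a,b\in\mathcal P$ with $m_a^\nu\le\kappa m_{-b}^\nu$. By Lemma 4, $m_{-b}^\nu$ is bounded away from zero. Since $a,b\in\mathcal P_n$ eventually, (3.2) gives $\widehat\kappa\le\kappa+o_P(1)$. □

### A.6 Proofs of Theorem 4 and Corollary 1

Assume $\mu_N\to\tilde\mu$. Matrix entries refer to the sample eigenbasis. The next lemma shows that an estimator gains nothing by varying rapidly from one eigenvalue to the next.

**Lemma 5** *Let $Y=\psi(W-m(S))$, where $\psi\in C_c^\infty(\mathbb R)$ and $m\in C_c^\infty(0,\infty)$. For every $\delta>0$ there is a deterministic step function $f$ with*

$$\limsup_N E\,\frac1N\sum_i|Y_{ii}-f(\ell_i)|\le\delta.$$

*Proof.* By invariance we may fix $\Sigma$. Given the sample eigenvalues $\Lambda$, the eigenvector matrix has density proportional to $\exp\{-N\operatorname{tr}(\Theta S)/2\}$ with respect to Haar measure.

Let $\mathcal X$ denote the derivative along the rotation $\dot u_i=u_j$, $\dot u_j=-u_i$, and put $d_{ij}=(\ell_i-\ell_j)/\sqrt{\ell_i\ell_j}$. On functions of $S$ we have $\mathcal X=d_{ij}\partial_{ij}$. The log density has derivative $-Nd_{ij}W_{ij}$. As in Section A.1, $\|\partial_{ij}Y\|_F\le C(1+\|W\|)$. Hence

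$$\mathcal X\{Y_{ij}(Y_{jj}-Y_{ii})\}=(Y_{jj}-Y_{ii})^2-4Y_{ij}^2+O\big(|d_{ij}|(1+\|W\|)\big).$$

Integration by parts on the orthogonal group gives

$$E[(Y_{ii}-Y_{jj})^2\mid\Lambda]\le C\,E\big[Y_{ij}^2+|d_{ij}|(1+\|W\|+N|W_{ij}Y_{ij}|)\mid\Lambda\big]. \tag{A.10}$$

Fix a compact interval in $(0,\infty)$ and divide it into $2^k$ equal cells. Let $V_k$ be $N^{-1}$ times the sum of the squared deviations of the $Y_{ii}$ from their cell averages, over the $\ell_i$ in the interval. By Lemma 3, with probability tending to one each cell contains at least $c2^{-k}N$ eigenvalues, where $c$ does not depend on $k$. Summing (A.10) over pairs in a common cell yields

$$EV_k\le o(1)+C2^{-k}+\frac CN\,E\sum_{i,j}2^k|d_{ij}|\,1_{\{|d_{ij}|\le C2^{-k}\}}\,|W_{ij}Y_{ij}|.$$

The sum over $k$ of $2^k|d|\,1_{\{|d|\le C2^{-k}\}}$ is bounded, and $E\|W\|_F\|Y\|_F\le CN$. Thus $\limsup_N\sum_{k\le k_0}EV_k\le C$ for every $k_0$. Since $V_k$ is nonincreasing in $k$, $\limsup_NEV_{k_0}\le C/k_0$.

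By Section A.3, the cell averages converge in probability to constants. Let $f$ take these values on the cells and vanish elsewhere. Choose first the interval and then $k_0$ large. □

*Proof of Theorem 4.* Suppose that part 1 fails. Normalize $\Gamma^0=S^{1/2}\Omega_NS^{1/2}$ to have norm one. Along a subsequence there are events $\mathcal E_N$, of probability bounded below, on which

$$\Gamma\preceq W\preceq\kappa\Gamma,\qquad \Gamma=c_N\Gamma^0,\qquad 0<c_N\le\|W\|\le5. \tag{A.11}$$

Let $Y$ be as in Lemma 5. Given the data, the law of $\Sigma$ is invariant under the reflections $u_i\mapsto-u_i$, which change the signs of the rows and columns of $Y$. Hence

$$E\Big(\sum_{i\ne j}Y_{ij}\Gamma^0_{ij}\Big)^2=2E\sum_{i\ne j}Y_{ij}^2(\Gamma^0_{ij})^2=O(N).$$

So the off-diagonal entries of $\Gamma$ contribute nothing to the limit of $N^{-1}\operatorname{tr}Y\Gamma$. If instead part 2 fails, we obtain $\Gamma\preceq W\preceq\kappa\Gamma$ with a diagonal $\Gamma$ of norm at most $5$. The rest of the argument covers both cases.

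Along a further subsequence, the measures $E[N^{-1}\sum_i\Gamma_{ii}\delta_{\ell_i}\mid\mathcal E_N]$ converge weakly to $\bar m\tilde\nu$, where $0\le\bar m\le5$. Let $\mathsf Y=\psi(\mathsf W-m(\mathsf S))$. The function $f$ of Lemma 5 satisfies

$$\Big|\tau\{\mathsf Y\chi(\mathsf S)\}-\int f\chi\,d\tilde\nu\Big|\le\delta\|\chi\|_\infty$$

for bounded continuous $\chi$, and hence for all bounded $\chi$. Since $\delta$ is arbitrary,

$$E[N^{-1}\operatorname{tr}Y\Gamma\mid\mathcal E_N]\to\tau\{\mathsf Y\bar m(\mathsf S)\}.$$

For $\psi\ge0$, (A.11) therefore gives

$$\tau[\mathsf Y\{\mathsf W-\bar m(\mathsf S)\}]\ge0\ge\tau[\mathsf Y\{\mathsf W-\kappa\bar m(\mathsf S)\}].$$

Let $m$ tend in $L^2(\tilde\nu)$ to $\bar m$ in the first inequality and to $\kappa\bar m$ in the second. Since $\psi\ge0$ is arbitrary and $\tau$ is faithful,

$$\bar m(\mathsf S)\preceq\mathsf W\preceq\kappa\bar m(\mathsf S).$$

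For every $\delta>0$, Proposition 1 now gives $a,b\in\mathcal P$ with

$$m_a^\nu\le\kappa Q_1\bar m+\delta\le\kappa m_{-b}^\nu+(1+\kappa)\delta.$$

Lemma 4 yields $\kappa^*(y,H)\le\kappa$, a contradiction. □

*Proof of Corollary 1.* If part 1 failed, there would be a subsequence of populations satisfying (A) and contradicting Theorem 3. Part 2 follows from Theorem 4, because every neighborhood contains $yH+\epsilon e^{-t}dt$ in its interior for small $\epsilon$.

For $y_1<y$, this measure also satisfies the hypothesis of Theorem 4 with $y_1H$ in place of $yH$. Together with part 1, this gives $\kappa^*(y_1,H)\le\kappa^*(y,H)$. So $\kappa^*(\cdot,H)$ is continuous outside a countable set. At a continuity point, apply Theorem 4 with $(1-\epsilon)y$ in place of $y$ and with $\tilde\mu=(1-\epsilon)yH+\epsilon ye^{-t}dt$, which has mass $y$. Letting $\epsilon\to0$ proves part 3. □

### A.7 Proof of Theorem 5

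By Lemma 1 and Privalov's theorem, the weights are locally $1/3$-Hölder. Put $r=1/(1+\beta)$ and

$$F(z)=\exp\Big\{-\frac1\pi\int\frac{\theta(s)}{z-s}\,ds\Big\}.$$

Then $r(1+\eta)F(0)=(1-r)(1-\eta)$, and $rF=a(T/2+i\pi\nu)$ on $(0,\infty)$. Comparing imaginary parts gives $G_a=r(1-F)$. In the notation of (A.4),

$$k=1-r+rF,\qquad v=1-r+a(T/2+\Re g).$$

Next,

$$G_v=(1-r)\Big(g-\frac{1-y}z\Big)-\frac r{1-\xi}\Big[F\Big\{(1+\xi)g+\frac Kz\Big\}-\frac{(1-y)(1+\eta)F(0)}z\Big].$$

Indeed, the right side is analytic off the support of $\nu$, including at zero, and it vanishes at infinity. Using $K/x=T-2\xi\Re g$, its imaginary part on $(0,\infty)$ is $-\pi v\nu$. Substituting in $h_a^\nu=\Re(vk/a+G_v)$ gives

$$h_a^\nu=\frac{(1-r)^2}a-\frac{1+\xi}{1-\xi}\,\frac{aR^2}4+2(1-r)(1+\xi)\Re g-\frac{(1-r)\xi K}{(1-\xi)x}=(1-r)(1+\xi)\Psi.$$

The substitution $(r,\xi,\eta,F,R)\mapsto(1-r,-\xi,-\eta,1/F,-R)$ preserves every identity used. It turns $a$ into $-b$ and leaves $\Psi$ unchanged. Hence $h_{-b}^\nu=r(1-\xi)\Psi$. Lemmas 1 and 4 give the upper bound in (4.1).

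For the lower bound, let $\mathbf u$ be a unit eigenvector of $S$ for its smallest eigenvalue $\ell$. It is also an eigenvector of $\widehat\Omega$. On the coverage event of Theorem 3, the Kantorovich inequality applied to $\widehat\Omega^{-1/2}\Theta\widehat\Omega^{-1/2}$ gives

$$(\mathbf u^{T}\Theta\mathbf u)(\mathbf u^{T}\Sigma\mathbf u)\le\frac{(1+\widehat\kappa)^2}{4\widehat\kappa}.$$

Since $\Sigma^{1/2}\mathbf u=\ell V^{-1}\Sigma^{-1/2}\mathbf u$, the left side equals $e^{T}V^{-2}e/(e^{T}V^{-1}e)^2$, where $e$ is the unit vector along $\Sigma^{-1/2}\mathbf u$.

Take $\Sigma=\operatorname{diag}(\delta_N,\Sigma_1)$, where $\Sigma_1$ satisfies (A). Then $\Sigma$ satisfies (A) as well. For fixed $N$, $e$ tends to the first coordinate vector, up to sign, as $\delta_N\to0$. By orthogonal invariance and the Marčenko–Pastur law,

$$(V^{-1})_{11}\to(1-y)^{-1},\qquad (V^{-2})_{11}\to(1-y)^{-3}$$

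in probability. So if $\delta_N\to0$ fast enough, the left side tends to $1/(1-y)$. Theorem 3 then gives $(1+\kappa^*)^2/(4\kappa^*)\ge1/(1-y)$, which is the lower bound in (4.1). □

## References

[1] Biane, P. (1997). On the free convolution with a semi-circular distribution. *Indiana Univ. Math. J.*, **46**, 705–718.

[2] Biane, P. (1998). Processes with free increments. *Math. Z.*, **227**, 143–174.

[3] Bodnar, T., Derumigny, A., and Parolya, N. (2026). Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254.

[4] Collins, B., and Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, **264**, 773–795.

[5] Collins, B., and Yamagishi, Y. (2026). A Sudakov–Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums. arXiv:2606.21137.

[6] Dabrowski, Y. (2010). A note about proving non-Γ under a finite non-microstates free Fisher information assumption. *J. Funct. Anal.*, **258**, 3662–3674.

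[7] Davidson, K.R., and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366. North-Holland.

[8] Ding, X., Li, Y., and Yang, F. (2024). Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv:2404.14751.

[9] Donoho, D.L., Gavish, M., and Johnstone, I.M. (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. *Ann. Statist.*, **46**, 1742–1778.

[10] Donoho, D.L., and Ghorbani, B. (2018). Optimal covariance estimation for condition number loss in the spiked model. arXiv:1810.07403.

[11] Haff, L.R. (1979). An identity for the Wishart distribution with applications. *J. Multivariate Anal.*, **9**, 531–544.

[12] Ito, T., and Kubokawa, T. (2015). Linear ridge estimator of high-dimensional precision matrix using random matrix theory. Discussion Paper CIRJE-F-995, University of Tokyo.

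[13] Ledoit, O., and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Relat. Fields*, **151**, 233–264.

[14] Ledoit, O., and Wolf, M. (2012). Nonlinear shrinkage estimation of large-dimensional covariance matrices. *Ann. Statist.*, **40**, 1024–1060.

[15] Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, **121**, 453–486.

[16] Montanari, A., and Saeed, B. (2026). Variational formulas for the spectrum of block Wishart matrices. arXiv:2606.27774.

[17] Parmaksiz, E., and van Handel, R. (2025). Computing extreme singular values of free operators. arXiv:2510.23987.

[18] Robinson, B.D., and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

[19] Roy, S.N. (1954). Some further results in simultaneous confidence interval estimation. *Ann. Math. Statist.*, **25**, 752–761.

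[20] Silverstein, J.W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.*, **55**, 331–339.

[21] Silverstein, J.W., and Bai, Z.D. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, **54**, 175–192.

[22] Voiculescu, D. (2000). The coalgebra of the free difference quotient and free probability. *Int. Math. Res. Not.*, **2000**, 79–106.
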